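# The Number of Eigenbases Needed in the Clarke Generalized Jacobian of the Semidefinite Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Malick and Sendov expressed the Clarke generalized Jacobian of the projection onto the positive semidefinite cone as a convex hull of Hadamard multipliers, each acting in an ordered orthonormal eigenbasis. This paper determines how many such bases are needed, in the worst case, to represent one element exactly. At a matrix of nullity $d\ge 1$, the number is at most $(d^4+2d^3-d^2+6d)/8$, and it falls short of this bound by at most $Cd$, where $C$ is a (large) absolute constant. The number of limiting Jacobians needed has the same expansion.

**Keywords:** Positive semidefinite cone, projection, Clarke generalized Jacobian, Carathéodory number, faces of convex sets, Grassmannian.

**Mathematics Subject Classification (2020):** primary: 49J52, 52A20, secondary: 44A60, 90C22.

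## 1 Introduction

### 1.1 Motivations

Let $S^n$ be the space of real symmetric $n\times n$ matrices, and let $\mathrm P_{S^n_+}$ be the projection onto the positive semidefinite cone. Malick and Sendov [5] described the Clarke generalized Jacobian $\partial_C\mathrm P_{S^n_+}(X)$ in two steps: conjugate a finite set of Hadamard multipliers by all eigenbases of $X$, then take the convex hull. They showed that the two steps can be exchanged when the nullity of $X$ is at most one, so that every element needs only one eigenbasis. They also showed that this fails at the $2\times2$ zero matrix. Three questions remain:

(i) Does a small number of eigenbases suffice in general?

(ii) Does the orthogonal symmetry improve the bound given by Carathéodory's theorem?

(iii) How many eigenbases, or limiting Jacobians, are really necessary?

We answer them in Theorem 5.1. At nullity $d$, the number needed is
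$$\frac{d^4}{8}+\frac{d^3}{4}-\frac{d^2}{8}+O(d).$$
Thus symmetry saves $\dim O(d)=\binom d2$ terms from Carathéodory's bound, and at most $O(d)$ further terms can be saved.

Limiting Jacobians of the projection are also described in [6], and generalized Jacobians of more general spectral operators in [3]. We know of no earlier estimate of the number of terms beyond the results of [5] just quoted. For convex hulls of orbits in general, the problem is posed in [7, Question 3].

The closest techniques come from the moment problem. A nonnegative polynomial with finitely many zeros yields a lower bound equal to the rank of the evaluations at those zeros [2]. In this way di Dio and Kummer [1] obtained asymptotically sharp bounds for polynomials in many variables. Applied to quartics, this method gives about $d^4/24$ here (see Example 5.2). Their bounds for general varieties require large degree, whereas we need degree two on Grassmannians. Our lower bound uses a limiting form of the same principle, together with a new construction. Our upper bound combines symmetry with the bound by chains of faces of Ito and Lourenço [4].

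### 1.2 Basic notation

We write $n_X$ for the nullity of $X\in S^n$, and $O(n)^X$ for the set of orthogonal matrices that diagonalize $X$ with the eigenvalues $\lambda_i$ in nonincreasing order. For $U\in O(n)$ and $B\in S^n$, define a self-adjoint operator on $S^n$ by
$$J(U,B):\ Y\mapsto U\big(B\circ(U^\top YU)\big)U^\top,$$
where $\circ$ is the Hadamard product. In the notation of [5], this is $U(\mathrm{Diag}^{(12)}B)U^\top$.

Let $\mathcal D_{[01]}(n)$ be the set of symmetric matrices with entries in $[0,1]$ and nonincreasing rows and columns. Let $\mathcal D_{\{01\}}(n)$ be its subset of $0/1$ matrices. Partition the indices according to the positive, zero and negative eigenvalues of $X$. The sets $\mathcal D_{[01]}(X)$ and $\mathcal D_{\{01\}}(X)$ consist of the matrices
$$\begin{pmatrix}\mathbf 1&\mathbf 1&T\\ \mathbf 1&B'&0\\ T^\top&0&0\end{pmatrix},\qquad T^{ij}=\frac{\lambda_i}{\lambda_i-\lambda_j},$$
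with $B'$ in $\mathcal D_{[01]}(n_X)$ or $\mathcal D_{\{01\}}(n_X)$, respectively. Here $\mathbf 1$ denotes a block of ones. Finally, put
$$N=\binom{n+1}2,\qquad D=\binom{N+1}2,\qquad \Gamma(n)=D-\binom n2=\frac{n^4+2n^3-n^2+6n}{8}.$$
The self-adjoint operators on $S^n$ form a space of dimension $D$. A *quadratic* is a polynomial of degree at most two.

### 1.3 The formula of Malick and Sendov

A *limiting Jacobian* at $X$ is a limit of Jacobians of $\mathrm P_{S^n_+}$ at points of differentiability tending to $X$. The next statement collects Lemma 2.10, Proposition 3.6, Theorem 3.7 and the proof of Lemma 3.2 in [5].

**Theorem 1.1 (Malick and Sendov)** *We have $\mathcal D_{[01]}(X)=\operatorname{conv}\mathcal D_{\{01\}}(X)$ and*
$$\partial_C\mathrm P_{S^n_+}(X)=\operatorname{conv}\{J(U,B)\mid U\in O(n)^X,\ B\in\mathcal D_{\{01\}}(X)\}.$$
*Each of these generators is a limiting Jacobian. Each limiting Jacobian equals $J(U,B)$ for some $U\in O(n)^X$ and $B\in\mathcal D_{[01]}(X)$.*

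**Definition 1.2 (Number of eigenbases)** Let $\kappa(X)$ be the least $k$ such that every element of $\partial_C\mathrm P_{S^n_+}(X)$ is a convex combination of $k$ operators $J(U_i,B_i)$ with $U_i\in O(n)^X$ and $B_i\in\mathcal D_{[01]}(X)$. When $X$ is the zero matrix of $S^n$, we write $\kappa_n=\kappa(X)$ and $K_n=\partial_C\mathrm P_{S^n_+}(X)$.

**Lemma 1.3** *If $d=n_X\ge1$, an affine bijection from $K_d$ onto $\partial_C\mathrm P_{S^n_+}(X)$ matches the operators $J(U,B)$ of the two sets. In particular, $\kappa(X)=\kappa_d$.*

**Proof.** Let the columns of $Q$ be an orthonormal basis of $\ker X$. The columns of $U\in O(n)^X$ in $\ker X$ form a matrix $QU'$, where $U'\in O(d)$ is arbitrary. Let $\bar B$ be $B$ with its central block $B'$ replaced by zero. Then
$$J(U,B)(Y)=J(U,\bar B)(Y)+Q\,J(U',B')(Q^\top YQ)\,Q^\top.$$
The first term does not depend on $U$, because $\bar B^{ij}$ depends only on $\lambda_i$ and $\lambda_j$. ∎

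## 2 An upper bound

The group $O(n)$ acts on $K_n$ by conjugation. In this section we show that this action shortens chains of faces.

**Lemma 2.1** *Every chain $K_n=F_0\supsetneq F_1\supsetneq\dots\supsetneq F_r$ of nonempty faces satisfies $r\le\Gamma(n)$.*

**Proof.** We may assume that the chain is maximal. Then $F_i$ is the zero set in $F_{i-1}$ of an affine function $q_i$ that is nonnegative on $F_{i-1}$. Let $G_i$ be the compact subgroup of $O(n)$ preserving $F_0,\dots,F_i$. By averaging, we take $q_i$ to be $G_i$-invariant.

Consider the action of $G_{i-1}$ on the affine functions on $F_{i-1}$, and let $\xi$ be in its Lie algebra. The derivative $\xi q_i$ vanishes on $F_i$, since $q_i$ is minimal there. It is orthogonal to $q_i$ for an invariant inner product. If it is zero, then $\xi$ lies in the Lie algebra of $G_i$. Therefore
$$\dim F_{i-1}-\dim F_i\ \ge\ 1+\dim G_{i-1}-\dim G_i.$$
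Summing gives $r\le\Gamma(n)+\dim G_r$, which settles the case $\dim G_r=0$.

Suppose that $\dim G_r>0$. The subspace of $S^n$ fixed by $G_r$ is then proper and nonzero. Every $G_r$-invariant operator preserves this subspace. Hence the invariant self-adjoint operators have codimension at least $N-1\ge\binom n2$. The linear parts of $q_1,\dots,q_r$ are invariant. They are also independent, because $q_1,\dots,q_{i-1}$ are constant on $F_{i-1}$ and $q_i$ is not. So $r\le\Gamma(n)$ again. ∎

**Proposition 2.2** *Every element of $K_n$ is a convex combination of at most $\Gamma(n)+1$ extreme points, and $\kappa_n\le\Gamma(n)$.*

**Proof.** By [4, Theorem 6], if all chains of nonempty faces of a compact convex set have at most $k$ members, then each of its points is a convex combination of at most $k$ extreme points. So $\Gamma(n)+1$ extreme points suffice in $K_n$, and $\Gamma(n)$ suffice in each proper face. Extreme points are among the generators in Theorem 1.1.

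Since $0\in K_n$, every element of $K_n$ equals $sV$ with $0\le s\le1$ and $V$ in a proper face. It remains to note that $sJ(U,B)=J(U,sB)$ and $sB\in\mathcal D_{[01]}(n)$. ∎

## 3 From generalized Jacobians to finite point sets

In this section we bound $\kappa_n$ from below by the number of conditions that a certain finite set imposes on quadratics. We split the $n$ coordinates into a *core* of fixed size and a *tail*.

### 3.1 A face generated by projectors

Let $\mathcal G$ be the set of orthogonal projectors in $S^n$ of rank three or four, where $n\ge4$.

**Lemma 3.1** *Let $k=\kappa_n$, and let $\nu_i$ be convex weights on finitely many $P_i\in\mathcal G$. There are convex weights $\pi_j$ on projectors $Q_1,\dots,Q_{2k}\in\mathcal G$ such that*
$$\sum_i\nu_iR(P_i)=\sum_j\pi_jR(Q_j)\quad\text{for every quadratic }R.$$
*Moreover, $Q_{2j-1}$ has rank three, $Q_{2j}$ has rank four, and $Q_{2j-1}\preceq Q_{2j}$.*

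**Proof.** Let $J_P(Y)=PYP$. We have $P=J_P(\mathrm{Id})$, and the entries of $J_P$ give all the sums $P_{ac}P_{bd}+P_{ad}P_{bc}$. The three such sums attached to four indices determine the three products linearly. So every quadratic in $P$ is an affine function of $J_P$.

Let $B\in\mathcal D_{\{01\}}(n)$ have $|B|$ ones, $p$ of them on the diagonal. Its leading $p\times p$ block consists of ones. For $V=J(U,B)$ we get
$$2\operatorname{trace}V-8\langle \mathrm{Id},V(\mathrm{Id})\rangle+12=(|B|-p^2)+(p-3)(p-4)\ge0.$$
Equality holds exactly when $V=J_Q$, with $Q$ the projector onto the first three or the first four columns of $U$.

The left-hand side is affine in $V$ and vanishes at $\sum\nu_iJ_{P_i}$. Represent this operator with $k$ eigenbases. By Theorem 1.1, each term of positive weight is a convex combination of the two operators $J_Q$ that belong to its basis. ∎

### 3.2 The core

The core is indexed by $\Omega=\mathbb F_3^{15}$, and we put $h=3^{15}$. Fix a basis of $\Omega$ consisting of vectors $\varepsilon_0,\varepsilon_1,w$ and $d_{ij}$, for $1\le i\le4$ and $1\le j\le3$. A *line* is a three-element subset of $\Omega$ with sum zero. Each pair $e=\{a,b\}$ lies on one line, whose third point is $e^*=-a-b$.

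**Definition 3.2 (Quads and triangles)**

- A subset of $\Omega$ is *admissible* if it has three or four points and contains no line.
- A *quad* is a translate of one of the four sets $S_i=\{0,d_{i1},d_{i2},d_{i3}\}$.
- A pair is *bound* if it lies in a quad, and *free* otherwise.
- A *triangle* is an admissible three-element set with at most one bound pair.
- $\mathcal T$ is the family of all quads and triangles.

The 48 nonzero differences within the sets $S_i$ are distinct. So each bound pair lies in exactly one quad, and each point lies in 48 bound pairs. Quads are admissible, and no triangle lies in a quad.

Put $e_j=\{\varepsilon_j,-\varepsilon_j\}$ and $t_j=e_j\cup\{w\}$ for $j=0,1$. The $e_j$ are free pairs and the $t_j$ are triangles.

Introduce variables $y_a$ for the points and $x_e$ for the pairs of $\Omega$. We identify a set $t$ with its indicator vector $y$. For $e=\{a,b\}$, let
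$$\chi_e(y)=(y_a-y_b)^2,\qquad c_e(y)=\begin{cases}y_{e^*},&e\ne e_0,e_1,\\ 1-2y_w,&e=e_0,e_1,\end{cases}\qquad x_e(t)=\chi_e(t)c_e(t).$$
A polynomial in $(y,x)$ is evaluated at a set $t$ by substituting $(t,x(t))$. On admissible sets we have
$$x_e=\begin{cases}y_{e^*}(y_a+y_b),&e\ne e_0,e_1,\\ y_a+y_b-2(y_ay_b+y_ay_w+y_by_w)+4y_ay_by_w,&e=e_0,e_1.\end{cases}\tag{1}$$

Define the quadratic
$$\phi(y,x)=\sum_e\big(x_e^2-2c_e(y)x_e\big)+\sum_{e=\{a,b\}\ne e_0,e_1}y_{e^*}(y_a+y_b)+\chi_{e_0}(y)+\chi_{e_1}(y).$$
For every $t\subseteq\Omega$, a direct computation gives
$$\phi(t,x)=\phi_t+\|x-x(t)\|^2-2\sum_{\chi_e(t)=0}c_e(t)x_e,\tag{2}$$
where $\phi_t$ is twice the number of pairs $e\ne e_0,e_1$ with $e\cup\{e^*\}\subseteq t$. Thus $\phi_t\ge0$, with equality exactly when $t$ contains no line.

**Lemma 3.3** *Every real function on the admissible sets is given by a quadratic in $(y,x)$.*

**Proof.** If $\{a,b,c\}$ is a line containing neither $e_0$ nor $e_1$, then (1) gives $2y_ay_b=x_{ac}+x_{bc}-x_{ab}$. An admissible set $t$ contains at most two pairs from the two remaining lines. So one of its three splittings, into two pairs or into a pair and a point, avoids them. Hence $\prod_{a\in t}y_a$ is given by a quadratic. These products span all functions on the admissible sets, because the inclusion matrix is triangular. ∎

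Fix a set $\Sigma\subset\Omega$ of 120 points with $w\notin\Sigma$. Call a triangle *reserved* if the sum of its points lies in $\Sigma$. The triangles $t_0$ and $t_1$ are not reserved.

**Lemma 3.4** **a)** *To each pair one can assign four reserved triangles containing it, so that no triangle is assigned twice.*

**b)** *If an affine function $\ell(y,x)$ vanishes on all unreserved triangles other than $t_1$, then it vanishes on all triangles.*

**c)** *If it also vanishes on all quads, then it is the zero polynomial.*

**Proof.** **a)** A pair lies in between 118 and 120 triples with sum in $\Sigma$. It lies in at most $1+2\cdot48=97$ triples that are not triangles. So it lies in at least 12 reserved triangles. Each triangle has three pairs, and Hall's theorem applies.

**b)** Let $\ell_e$ be the coefficient of $x_e$. By (1), on $\mathcal T$ we have
$$\ell=q(y)+4\ell_{e_0}1_{\{t=t_0\}}+4\ell_{e_1}1_{\{t=t_1\}},$$
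where $q$ is a multilinear quadratic. Thus $q$ vanishes on all triples outside a family that covers each pair at most 218 times.

Given a triple $\{a_1,a_2,a_3\}$, choose new points $b_1,b_2,b_3$ in turn so that the other seven transversals of the pairs $\{a_i,b_i\}$ avoid this family. Each choice excludes fewer than 1000 points. The alternating sum of $q$ over the eight transversals is zero. So $q$ vanishes on every triple.

Let $\sigma=\sum y_a$, and work modulo the identities $y_a^2=y_a$. Subtracting an affine multiple of $\sigma-3$ reduces $q$ to a form $\sum q_{ab}y_ay_b$. A weighting of the pairs of a five-element set with zero sum on each triple is zero. Hence
$$q=(\sigma-3)\Big(\bar\eta+\sum_a\eta_ay_a\Big)$$
for some numbers $\bar\eta$ and $\eta_a$.

For $e_j=\{a,b\}$ we have $e_j^*=0$. Comparing the coefficients of $y_by_0$, $y_ay_0$ and $y_ay_b$ gives
$$\ell_{\{a,0\}}=\eta_b+\eta_0,\qquad\ell_{\{b,0\}}=\eta_a+\eta_0,\qquad\ell_{\{a,0\}}+\ell_{\{b,0\}}-2\ell_{e_j}=\eta_a+\eta_b.$$
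So $\ell_{e_0}=\ell_{e_1}=\eta_0$. Since $\ell(t_0)=0$, this common value is zero, and b) follows.

**c)** The function $a\mapsto\eta_a+\bar\eta/4$ now has zero sum on each translate of $S_1$. A sum of four cube roots of unity is never zero, so the Fourier transform on $\Omega$ shows that this function vanishes. Since $\eta_0=0$, we get $q=0$. Finally, the polynomials $1$, $y_a$ and $y_{e^*}(y_a+y_b)$ are linearly independent, so $\ell=0$. ∎

### 3.3 The tail

Let $n=h+m$ with $m\ge1$. Group the tail indices $1,\dots,m$ into disjoint *couples* $\{l,l'\}$, leaving one *single* index if $m$ is odd. Introduce variables $v_1,\dots,v_m\in\mathbb R^\Omega$ and $W\in S^m$, so that $z=(y,x,v,W)$ has $N$ coordinates. We write $W(v)$ for the Gram matrix of the $v_l$, and $\mathbb R^t\subset\mathbb R^\Omega$ for the space of vectors supported on $t$.

Fix $\delta\in[0,1)$ and symmetric matrices $M_1,\dots,M_m$ indexed by $\Omega$. For admissible $t$, let $\Lambda_t$ be the symmetric matrix on $\mathbb R^t$ with zero diagonal and off-diagonal entries $c_e(t)$. Its entries vanish except at $e_0$ and $e_1$. Define
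$$\Psi(v,W)=\sum_l\Big(\tfrac12W_{ll}^2-v_l^\top M_lv_l\Big)-\delta\sum_{\text{couples}}W_{ll'}^2,$$
$$\Psi_t(v)=\Psi(v,W(v))+\sum_lv_l^\top\Lambda_tv_l,\qquad v\in(\mathbb R^t)^m.$$
Each $\Psi_t$ is coercive.

**Definition 3.5 (The set $Z$ and its relations)** Let
$$Z=\{(t,x(t),v,W(v))\mid t\in\mathcal T,\ v\text{ minimizes }\Psi_t\}\subset\mathbb R^N.$$
A *relation* is a quadratic in $z$ that vanishes on $Z$. The space of relations is denoted by $\mathcal R$.

### 3.4 Passing to the limit

For $\tau>0$, give $P\in S^n$ the linear coordinates
$$y_a=P_{aa},\qquad x_{ab}=\tau^{-4}P_{ab},\qquad v_{la}=\tau^{-3}P_{la},\qquad W_{kl}=\tau^{-6}P_{kl},$$
where $a,b$ are core indices and $k,l$ are tail indices. By Lemma 3.3, there is a quadratic $g(y,x)$ that equals $\min\Psi_t$ at each $t\in\mathcal T$, and $\min\Psi_t-1$ at every other admissible $t$. Put
$$F_\tau(z)=\tau^{-2}\phi(y,x)+\Psi(v,W)-g(y,x).$$

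**Lemma 3.6** *Let $\tau\to0$ along a sequence.*

**a)** *Let $P_\tau\in\mathcal G$ have coordinates $z_\tau$. Along a subsequence, one of the following holds:*

*(i) $F_\tau(z_\tau)\ge c(1+\|z_\tau\|^2)$ for some constant $c>0$;*

*(ii) $z_\tau$ tends to a point $(t,x(t),v,W(v))$ of $Z$ with $|t|=\operatorname{rank}P_\tau$, and $\liminf F_\tau(z_\tau)\ge0$.*

**b)** *For every $z\in Z$ there are $P_\tau\in\mathcal G$ with $z_\tau\to z$ and $F_\tau(z_\tau)\to0$.*

**Proof.** Constants in this proof may depend on everything except $\tau$.

**a)** If no subsequence satisfies (i), then
$$F_\tau(z_\tau)\le o(1)\,(1+\|z_\tau\|^2).\tag{3}$$
Let $\omega=\operatorname{trace}W$. Since $P_\tau$ is a projector, we have $0\le y_a\le1$, $W\succeq0$ and $\|v_l\|^2\le W_{ll}$. It follows that
$$\|z\|^2\le C(1+\|x\|^2+\omega^2),\quad \phi\ge\tfrac12\|x\|^2-C,\quad\Psi\ge c\,\omega^2-C,\quad g\le C(1+\|x\|^2).$$
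So (3) gives $x=O(1)$ and $\omega=O(\tau^{-1})$.

The core entries of the equation $P_\tau^2=P_\tau$ now yield
$$y_a(1-y_a)=O(\tau^5),\qquad(1-y_a-y_b)x_{ab}=\tau^2\sum_lv_{la}v_{lb}+O(\tau^4).\tag{4}$$
Along a subsequence, $y=t+O(\tau^5)$ for a fixed set $t$. Taking traces gives $|t|=\operatorname{rank}P_\tau$. By (2) and (4),
$$\tau^{-2}\phi(y,x)\ge\tau^{-2}\big(\phi_t+\|x-x(t)\|^2\big)-C(1+\omega).$$
Using (3) again, we find that $\omega=O(1)$, that $\phi_t=0$, and that $x\to x(t)$. In particular, $t$ is admissible.

We may now assume that $v\to\bar v$. The other entries of $P_\tau^2=P_\tau$ give $(1-y_a)v_{la}=O(\tau^4)$ and $W=W(v)+O(\tau^6)$. Hence $\bar v_l\in\mathbb R^t$ and $W\to W(\bar v)$. By (4), $\tau^{-2}x_{ab}$ tends to $-\sum_l\bar v_{la}\bar v_{lb}$ if $a,b\in t$, and to zero if $a,b\notin t$. Therefore (2) gives
$$F_\tau(z_\tau)=\tau^{-2}\|x-x(t)\|^2+\Psi_t(\bar v)-g(t,x(t))+o(1).\tag{5}$$
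The difference $\Psi_t(\bar v)-g(t,x(t))$ is nonnegative, and it vanishes only if the limit point lies in $Z$. Together with (3), this proves (ii).

**b)** Let $z=(t,x(t),v,W(v))$. Define a map $L$ from $\mathbb R^t$ to its orthogonal complement in $\mathbb R^n$ by
$$L_{ba}=\tau^4x_{ab}(t)\quad(b\in\Omega\setminus t),\qquad L_{la}=\tau^3v_{la}\quad(1\le l\le m).$$
The projector $P_\tau$ onto the graph of $L$ has diagonal blocks $\mathrm{Id}+O(\tau^6)$ and $LL^\top+O(\tau^{12})$, and off-diagonal block $L+O(\tau^9)$. So $z_\tau\to z$ and $x-x(t)=O(\tau^2)$. The derivation of (5) applies and gives $F_\tau(z_\tau)\to0$. ∎

**Proposition 3.7** *If $Z$ is finite, then $\kappa_n\ge\binom{N+2}2-\dim\mathcal R$.*

**Proof.** Call the right-hand side $\rho$. It is the rank of the evaluations at the points of $Z$, viewed as functionals on quadratics. Their convex hull has dimension $\rho-1$. Since $Z$ is finite, there are convex weights $\nu_z$ such that the functional $R\mapsto\sum\nu_zR(z)$ is not a convex combination of fewer than $\rho$ of these evaluations.

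Put the weights $\nu_z$ on the projectors of Lemma 3.6 b), and apply Lemma 3.1. For each $\tau$ we obtain weights $\pi_j$ and projectors $Q_j$, with coordinates $z^j$, where $1\le j\le2\kappa_n$. They satisfy
$$\sum_j\pi_jF_\tau(z^j)\to0,\qquad\sum_j\pi_jR(z^j)\to\sum_z\nu_zR(z)\quad\text{for every quadratic }R.$$
Pass to a subsequence along which the weights converge and each index $j$ satisfies (i) or (ii) of Lemma 3.6. The first limit forces $\pi_j(1+\|z^j\|^2)\to0$ for the indices of type (i). These indices therefore contribute nothing to the second limit.

The indices $2j-1$ and $2j$ cannot both be of type (ii), because $Q_{2j-1}\preceq Q_{2j}$ would then put a triangle inside a quad. So our functional is a convex combination of at most $\kappa_n$ evaluations at points of $Z$. Hence $\kappa_n\ge\rho$. ∎

## 4 Counting the relations

The goal of this section is to choose $\delta$ and the $M_l$ so that $Z$ is finite and $\dim\mathcal R\le m^2+O(m)$. The quads will remove the monomials that involve unrelated couples. The triangles will remove almost all remaining relations.

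### 4.1 Types of relations

The set $Z$ is invariant under changing the sign of any $v_l$, together with the off-diagonal entries in row and column $l$ of $W$. Hence $\mathcal R=\bigoplus_I\mathcal R_I$, where a quadratic has *type* $I\subseteq\{1,\dots,m\}$ if it is odd for $l\in I$ and even for $l\notin I$. The possible types are as follows.

- For $|I|=4$, there are three monomials, of the form $W_{ij}W_{kl}$.
- For $|I|=3$, there are $3h$ monomials, of the form $v_{ia}W_{jk}$.
- For $I=\{i,j\}$, the general quadratic is
$$v_i^\top Bv_j+\ell(y,x)W_{ij}+\sum_l\alpha_lW_{ll}W_{ij}+\sum_{l\notin I}\gamma_lW_{il}W_{jl},\tag{6}$$
where $B$ is any $h\times h$ matrix, $\ell$ is affine, and $\alpha_l,\gamma_l\in\mathbb R$.
- For $I=\{i\}$, it is
$$\langle\ell(y,x),v_i\rangle+\sum_lW_{ll}\langle\alpha_l,v_i\rangle+\sum_{l\ne i}W_{il}\langle\gamma_l,v_l\rangle,\tag{7}$$
where $\ell$ is an affine map into $\mathbb R^\Omega$ and $\alpha_l,\gamma_l\in\mathbb R^\Omega$.
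- For $I=\emptyset$, the only monomials with two distinct tail indices are $W_{kk}W_{ll}$ and $W_{kl}^2$.

Call (6) or (7) *local* if $\alpha_l$ and $\gamma_l$ vanish for all $l$ in couples disjoint from $I$. Call a quadratic of type $\emptyset$ *local* if none of its monomials involves two different couples.

### 4.2 The quads

For each quad $t$, choose an orthonormal basis $f_0,f_1,f_2,f_3$ of $\mathbb R^t$ with all entries $\pm\frac12$. Any such sign vector can serve as $f_0$. We arrange that, for each $i$, the vectors $f_0$ of the $h$ translates of $S_i$ form a basis of $\mathbb R^\Omega$. This is possible because the determinant is multilinear, and the span of the sign vectors on $a+S_i$ contains the coordinate vector of $a$.

For $0<\delta<1$, let $\Theta$ be the set of positive quadruples $(r,r',s,s')$ with
$$r^2+r'^2-2\delta rr'=s^2+s'^2,\qquad r-\delta r'<s<r,\qquad r'-\delta r<s'<r'.$$
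It is relatively open in an irreducible quadric, and it contains the smooth point $(1,1,\sqrt{1-\delta},\sqrt{1-\delta})$. So it is Zariski dense in that quadric, and it spans $\mathbb R^4$.

For each quad $t$ and each couple $\{l,l'\}$, take a point of $\Theta$. Given $\mu\ge0$, prescribe the following principal submatrices, written in the basis $f_0,\dots,f_3$:
$$M_l|_t=\operatorname{Diag}\big(\mu(r-\delta r'),\ \mu s,\ -1,\ *\big),\qquad M_{l'}|_t=\operatorname{Diag}\big(\mu(r'-\delta r),\ -1,\ \mu s',\ *\big).$$
For the single index, use $\operatorname{Diag}(\mu,0,-1,*)$. In each case, $*$ is chosen to make the trace $-4$.

In the standard basis, all diagonal entries are then $-1$. Since two quads share at most one point, the prescriptions are compatible. The entries at free pairs, which we call the *free entries*, remain to be chosen. At $\mu=0$, the entries at bound pairs are $(\pm1\pm3)/4$. They are nonzero and do not depend on $\delta$ or on the points of $\Theta$.

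**Lemma 4.1** *Let $t$ be a quad, and let $\mu>0$ be small enough. The minimizers of $\Psi_t$ are obtained by putting each couple independently in one of the states*
$$\mathrm A:\ (v_l,v_{l'})=(\pm\sqrt{\mu r}\,f_0,\ \pm\sqrt{\mu r'}\,f_0),\qquad\mathrm B:\ (v_l,v_{l'})=(\pm\sqrt{\mu s}\,f_1,\ \pm\sqrt{\mu s'}\,f_2),$$
*and the single vector at $\pm\sqrt\mu\,f_0$.*

**Proof.** We have $\Lambda_t=0$, and $\Psi_t$ is a sum of separate terms for the couples and the single index. The claim for the single index is clear.

For a couple, write $v_l=\sqrt\mu\sum\xi_if_i$ and $v_{l'}=\sqrt\mu\sum\xi_i'f_i$. Multiply its term by $2/\mu^2$ and add $s^2+s'^2$. The result is $\psi+\mu^{-1}\psi_1$. Here $\psi$ is a coercive polynomial independent of $\mu$, and $\psi_1$ is a positive definite quadratic form in $\xi_2,\xi_3,\xi_1',\xi_3'$.

On the subspace $\psi_1=0$, put $p=\|\xi\|^2$, $q=\xi_0^2$ and $\alpha=s-r+\delta r'>0$, and define $p',q',\alpha'$ symmetrically. Then
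$$\psi=(p-s)^2+(p'-s')^2+2\alpha q+2\alpha'q'-2\delta qq'.$$
For fixed $p,p'$, this is affine in each of $q\in[0,p]$ and $q'\in[0,p']$. It is positive at the corners $(p,0)$ and $(0,p')$. At the corners $(0,0)$ and $(p,p')$ it equals, respectively,
$$(p-s)^2+(p'-s')^2\quad\text{and}\quad(p-r)^2+(p'-r')^2-2\delta(p-r)(p'-r').$$
So $\psi\ge0$ on the subspace, and its zeros there are the states B and A.

These zeros are nondegenerate on the subspace. At B this follows from $\alpha,\alpha'>0$. At A, substitute $q=p-\xi_1^2$ and $q'=p'-\xi_2'^2$. The coefficients of $\xi_1^2$ and $\xi_2'^2$ are then $2(r-s)>0$ and $2(r'-s')>0$.

The four suppressed variables enter $\psi$ linearly only through $\xi_0\xi_0'(\xi_1\xi_1'+\xi_2\xi_2')$. So A and B are critical points on the whole space. For some $\mu_0>0$, the Hessian of $\psi+\mu_0^{-1}\psi_1$ is positive definite at these points. They are therefore strict minimizers on fixed neighbourhoods for all $\mu\le\mu_0$. Outside these neighbourhoods, coercivity and compactness give $\psi+\mu^{-1}\psi_1>0$ for small $\mu$. ∎

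**Proposition 4.2** *For each $\delta\in(0,1)$, the points of $\Theta$ can be chosen so that, for all small $\mu>0$, every relation of type $I$ with $|I|\le2$ is local.*

**Proof.** Fix a quad and put all couples in state A. Switch a couple $\{l,l'\}$ disjoint from $I$ to state B, and put
$$\Delta=(r-s)\alpha_l+r\gamma_l+(r'-s')\alpha_{l'}+r'\gamma_{l'}.$$
The value of (6) changes by a nonzero multiple of $\Delta$. The value of (7) changes by a nonzero multiple of $\langle\Delta,f_0\rangle$. So the four coefficients vanish in every relation, provided that the $4h$ vectors
$$(r-s,\ r,\ r'-s',\ r')\otimes f_0,$$
one for each quad, form a basis of $\mathbb R^4\otimes\mathbb R^\Omega$. This holds if we take four independent points of $\Theta$ and use the $i$-th on all translates of $S_i$.

For type $\emptyset$, take the mixed difference over the states of two couples, with parameters $(r,r',s,s')$ and $(\tilde r,\tilde r',\tilde s,\tilde s')$. Only the eight monomials involving both couples survive. Up to the factor $\mu^2$, those of the form $W_{kk}W_{ll}$ give $(r-s)(\tilde r-\tilde s)$ and its three primed variants. Those of the form $W_{kl}^2$ give
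$$r\tilde r+s\tilde s,\qquad r\tilde r',\qquad r'\tilde r,\qquad r'\tilde r'+s'\tilde s'.$$
These eight bilinear forms are independent, and they remain so on $\Theta\times\Theta$. So suitable parameters on eight quads force the eight coefficients to vanish.

We have imposed finitely many conditions. Each is the nonvanishing of a polynomial that is not identically zero on a product of copies of $\Theta$. This product has irreducible Zariski closure, so the conditions can be met simultaneously. ∎

### 4.3 The triangles

We first take $\delta=\mu=0$ and regard the free entries of all the $M_l$ as independent indeterminates over $\mathbb C$. For a triangle $t$, put $A_{l,t}=M_l|_t-\Lambda_t$.

**Lemma 4.3** *Over the field of rational functions in the free entries, the joint Galois group of the characteristic polynomials of all the $A_{l,t}$ is the full product of the symmetric groups on their three roots.*

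**Proof.** After a shift of the variable, each polynomial has the form
$$\zeta^3-(a^2+b^2+c^2)\zeta-2abc.$$
Here $a$ and $b$ are shifted indeterminates, and $c$ is a third one or a nonzero constant. As a quadratic in $a$, this polynomial has coprime coefficients and the nonsquare discriminant $4(\zeta^2-b^2)(\zeta^2-c^2)$. So it is irreducible.

Its discriminant in $\zeta$ is $4(a^2+b^2+c^2)^3-108a^2b^2c^2$. Setting $b=0$ shows that this is not a square. So each individual Galois group is the full symmetric group.

This last discriminant has constant leading coefficient in each of its indeterminates, so each of its irreducible factors involves all of them. Different pairs $(l,t)$ have different sets of indeterminates. The discriminants are therefore pairwise coprime, and hence independent modulo squares.

Thus some automorphism is odd on one prescribed set of roots and even on all the others. Its cube is a transposition of that set and fixes all other roots. The conjugates of this transposition generate the corresponding factor of the product. ∎

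Let $Z_\triangle$ be the part of $Z$ that comes from triangles. For $I=\{i,j\}$, let $\mathcal K_I$ be the space of quadratics
$$\beta\,(W_{ij}-\langle v_i,v_j\rangle)+\ell(y,x)W_{ij},$$
where $\beta\in\mathbb R$ and $\ell$ is an affine function vanishing on all triangles. These quadratics are local and vanish on $Z_\triangle$.

**Proposition 4.4** *There are real values of the free entries with the following properties, whenever $\delta$ is small enough and the $M_l$ are close enough to their values at $\mu=0$:*

*(i) $Z_\triangle$ is finite;*

*(ii) no nonzero quadratic of type $I$ with $|I|\ge3$ vanishes on $Z_\triangle$;*

*(iii) for $|I|=2$, the local quadratics of type $I$ vanishing on $Z_\triangle$ form a space of dimension at most $\dim\mathcal K_I+1$.*

**Proof.** At $\delta=\mu=0$ we have
$$\Psi_t=\sum_l\big(\tfrac12\|v_l\|^4-v_l^\top A_{l,t}v_l\big).$$
Suppose that the largest eigenvalue $\lambda_l$ of $A_{l,t}$ is simple and positive, with spectral projector $\Pi_l$. The minimizers are then nondegenerate, and are given by $v_lv_l^\top=\lambda_l\Pi_l$.

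Evaluation at such a minimizer is a linear functional on the quadratics of type $I$. We call it the *row* of $t$. Each monomial of type $I$ is linear in the $v_i$, $i\in I$, apart from factors that depend only on the matrices $v_lv_l^\top$. We rescale the row by replacing these $v_i$ with the first column $u_i$ of $\operatorname{adj}(\lambda_i\mathrm{Id}-A_{i,t})$. The row is then a rational expression in the free entries and the eigenvalues. It makes sense over the splitting field of Lemma 4.3, for any choice of one eigenvalue of each $A_{l,t}$. Over that field $u_i\ne0$, since $\lambda_i$ has degree three.

*Step 1: a selection principle.* Let $E_t$ be the span of the rows of $t$ over all choices of eigenvalues. We claim that the rank of the rows, one for each triangle, is at least the rank of any selection of one functional from each $E_t$.

Indeed, expand a nonzero minor of the selection by multilinearity. This gives a nonzero minor of the same size for some choice of eigenvalues. By Lemma 4.3 all choices are Galois conjugate, so the minor is nonzero for every choice.

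*Step 2: the types with $|I|\ge3$.* The vectors $u_i$, $i\in I$, run independently through bases of the coordinate subspace of $t$. By multilinearity, $E_t$ contains the evaluations at arbitrary vectors of that subspace.

For $|I|=4$, the space $E_t$ therefore contains the three coefficient functionals, and three triangles give full rank. For $|I|=3$, it contains the coefficient of $v_{ia}W_{jk}$ whenever $a\in t$. Using a different triangle for each of the $3h$ coefficients, as Lemma 3.4 a) allows, gives full rank.

*Step 3: the type $I=\{i,j\}$.* Restrict to local quadratics (6). Let $I'$ be the set of indices outside $I$ that can occur in them, so that $|I'|\le3$. Put
$$\alpha=\alpha_i+\alpha_j,\qquad B'=B+\alpha_iM_i+\alpha_jM_j.$$
By the eigenvalue equations for $u_i$ and $u_j$, the row of $t$ is
$$u_i^\top\Big(H_t+\sum_{l\in I'}\lambda_l(\alpha_l\mathrm{Id}+\gamma_l\Pi_l)\Big)u_j,\qquad H_t=B'|_t+\ell(t)\,\mathrm{Id}-\alpha\Lambda_t.$$
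Suppose that this vanishes for all choices of eigenvalues. Then the matrix in parentheses vanishes for all choices. Compare two choices of $\lambda_l$ and apply the difference to the third eigenvector of $A_{l,t}$. This gives $\alpha_l=0$, and then $\gamma_l=0$. Finally $H_t=0$. By duality, $E_t$ contains the functionals $\alpha_l$ and $\gamma_l$ for $l\in I'$, and all entries of $H_t$.

Using Lemma 3.4 a), we make the following selection.

- On three of the triangles assigned to $\{a,b\}$, take $H_t^{ab}$, $H_t^{ba}$ and $H_t^{aa}-H_t^{bb}$.
- On at most six of the remaining reserved triangles, take the $\alpha_l$ and $\gamma_l$ with $l\in I'$.
- On $t_1$, take an entry of $H_{t_1}$ at the pair $e_1$.
- On every other unreserved triangle, take a diagonal entry of $H_t$.

Suppose that all these functionals vanish. On reserved triangles, the entries of $\Lambda_t$ at $e_0$ and $e_1$ equal $1$. So the first item gives $B'=\alpha E-\beta\,\mathrm{Id}$ for some scalar $\beta$, where $E$ is the symmetric $0/1$ matrix supported on $e_0$ and $e_1$. The entry of $\Lambda_{t_1}$ at $e_1$ is $-1$, so the third item gives $2\alpha=0$. By the last item and Lemma 3.4 b), $\ell-\beta$ vanishes on all triangles. (That lemma concerns linear equations with rational coefficients, so it holds over our field.)

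A solution is thus determined by $\beta$, $\ell-\beta$ and $\alpha_i$. The common kernel has dimension at most $\dim\mathcal K_I+1$.

*Step 4: specialization.* Steps 1 to 3 give a nonzero minor of the required size for each of the finitely many types. Clear its denominators and multiply over all choices of eigenvalues. The result is a nonzero polynomial in the free entries.

Choose real free entries greater than $2$ at which these polynomials and all the discriminants are nonzero. Each $A_{l,t}$ has diagonal $-1$ and an off-diagonal entry greater than $1$. So its largest eigenvalue is positive and simple, and (i)–(iii) hold at $\delta=\mu=0$.

Each $\Psi_t$ then has $2^m$ nondegenerate minimizers, forming one orbit under sign changes. By coercivity, sign symmetry and the implicit function theorem, this remains true under small changes of $\delta$ and the $M_l$, and the minimizers move continuously. The minors therefore stay nonzero. ∎

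## 5 The number of eigenbases

We can now combine the two bounds.

**Theorem 5.1 (Number of eigenbases)** *There is an absolute constant $C$ such that, for every $n$ and every $X\in S^n$ of nullity $d\ge1$,*
$$\Gamma(d)-Cd\ \le\ \kappa(X)\ \le\ \Gamma(d),\qquad\text{where }\ \Gamma(d)=\frac{d^4+2d^3-d^2+6d}{8}.$$
*Moreover, every element of $\partial_C\mathrm P_{S^n_+}(X)$ is a convex combination of at most $\Gamma(d)+1$ limiting Jacobians, and some element needs at least $\Gamma(d)-Cd$ of them.*

**Proof.** The upper bounds follow from Lemma 1.3, Proposition 2.2 and Theorem 1.1. By Lemma 1.3 and the last sentence of Theorem 1.1, both lower bounds reduce to $\kappa_n\ge\Gamma(n)-Cn$. Enlarging $C$, we may assume that $n>h$.

Choose the free entries by Proposition 4.4. Then choose, in this order, a small $\delta>0$, the points of $\Theta$ given by Proposition 4.2, and a small $\mu>0$. The set $Z$ is finite by Lemma 4.1 and Proposition 4.4 (i). We count the relations by type.

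- If $|I|\ge3$, then $\mathcal R_I=0$.
- If $|I|=2$, then $\mathcal R_I$ and $\mathcal K_I$ lie in a common space of dimension at most $\dim\mathcal K_I+1$. By Lemma 3.4 c), their intersection is spanned by $W_{ij}-\langle v_i,v_j\rangle$. So $\dim\mathcal R_I\le2$.
- If $|I|=1$, the local quadratics form a space whose dimension is bounded in terms of $h$ only.
- If $I=\emptyset$, the local quadratics form a space of dimension $O(m)$, with a constant depending only on $h$.

Since $h$ is fixed, we get $\dim\mathcal R\le n^2+Cn$ with $C$ absolute. Proposition 3.7 now gives
$$\kappa_n\ \ge\ \binom{N+2}2-n^2-Cn\ =\ D+N+1-n^2-Cn\ =\ \Gamma(n)+1-Cn.$$
This completes the proof. ∎

The constant $C$ produced by this proof is very large, so the lower bound is informative only for very large nullity. For small nullity, the standard construction of [1, 2] gives an explicit bound.

**Example 5.2 (Rank-one projectors)** In the notation of the proof of Lemma 3.1, both $|B|$ and $p$ are linear functions of $J(U,B)$. Minimizing $|B|-p$ and then maximizing $p$ gives a face of $K_n$, generated by the operators $J_{uu^\top}$ with $\|u\|=1$. Minimizing $\sum u_i^4$ gives a smaller face, whose vertices correspond to $u\in\{\pm n^{-1/2}\}^n$.

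Each eigenbasis contributes at most one of these vertices. Quartic forms restricted to these points span a space of dimension $\binom n4+\binom n2+1$. Hence, for every $n$,
$$\kappa_n\ge\binom n4+\binom n2+1.$$
For instance, $256\le\kappa_{10}\le1495$. ∎

**Remark 5.3 (What remains open)** Theorem 5.1 concerns exact representations in the worst case. It does not address typical elements or approximate representations. We do not know whether $\kappa_n=\Gamma(n)$ for all large $n$. ∎
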